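# Optimal decentralized coordination in bi-level ALADIN via nested condensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bi-level ALADIN and related methods for non-convex optimization over networks solve, in each iteration, a positive definite linear system with one unknown per consensus constraint. Suppose there are $n$ constraints, each carrying one float per communication round. Even on planar networks, the known guarantees for this step are of order $n$ rounds or depend polynomially on the condition number. This paper shows that $\tilde O(D+n^{2/3}+\tau^{1.157})$ rounds give the exact solution on every network, where $D$ is the diameter and $\tau$ is the treewidth of the system. For planar and minor-free networks of bounded degree the bound is $\tilde O(D+n^{2/3})$. We prove a lower bound on planar networks that matches up to logarithmic factors. The exponent $2/3$ is also optimal for approximate solutions computed with finitely many bits. As a consequence, ALADIN attains its local quadratic convergence with a number of rounds per iteration that is sublinear in $n$ apart from the diameter, independent of conditioning, and free of inner tuning.

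## I. Introduction

Second-order methods for non-convex problems over networks need few iterations, but each iteration couples all subproblems through a linear system. Engelmann, Jiang, Houska and Faulwasser [1] decentralize this step in the ALADIN method [2]. They condense it to one unknown per consensus constraint and apply conjugate gradients (CG) or ADMM. In their case studies the inner loop accounts for nearly all communication, and condition numbers reach $10^9$. CG terminates after $n$ steps, each of which needs two network-wide sums [1], [3]. How much communication the coordination step actually requires was left open.

Extrapolation from local iterates [4] avoids the global sums, but its guarantee is still $O(n)$ rounds. Message passing on a clique tree [5] sends dense matrices through single agents, and on planar networks these matrices can have order $n$ entries. Nested dissection [6] has fast parallel versions for shared memory [7] and square meshes [8]. Neither applies to an irregular network that must use its own links. For graph Laplacians, approximate solutions take $n^{o(1)}(D+\sqrt n)$ rounds [9], and $n^{o(1)}D$ rounds on planar networks [10]. The matrices in ALADIN are not Laplacians. To our knowledge, no $o(n)$ bound with at most polylogarithmic dependence on the condition number was known for general positive definite systems on planar networks of small diameter.

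The present paper determines the complexity of the coordination step for a class that includes all planar networks of bounded degree.

- On every network, $\tilde O(D+n^{2/3}+\tau^{1.157})$ rounds give the exact solution. With finite messages, accuracy $\varepsilon$ at condition number $\kappa$ costs a further factor $\operatorname{polylog}(n\kappa/\varepsilon)$ (Theorem 5).
- On some planar networks of degree four and diameter $O(n^{1/3})$, every exact algorithm needs $\Omega(n^{2/3}/\log n)$ rounds (Theorem 9).
- For no $c<2/3$ can approximate solutions be computed in $(D+n^c)\,n^{o(1)}$ rounds, even on planar networks with polynomially bounded $\kappa$ (Theorem 10). In particular, the bounds for Laplacians do not extend to positive definite systems.

The algorithm repeats the condensing step of [1] along Räcke's routing hierarchy [13], [14]. We use this hierarchy as an elimination order. Each dense Schur complement then arises where the network has enough bandwidth to process it. Routes may be long, but the Schur complements that cannot avoid long routes have only $O(n^{2/3})$ entries in total.

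The dense linear algebra uses known techniques [15]–[18]. The lower bounds adapt the simulation arguments of [21]–[23] to a planar network that can encode any positive definite matrix. For earlier lower bounds on linear algebra with few parties, see [11], [12], [28].

Section II fixes the problem and the communication model. Section III develops the algorithm and Section IV the lower bounds. Two lemmas on two-party protocols are proved in the appendices.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $M[I,J]$ is a submatrix. Matrices indexed by subsets of the constraints are padded with zeros when added. $\tilde O$ hides a fixed power of $\log n$.

## II. Preliminaries & Problem Statement

### A. The condensed coordination problem

Consider
$$
\min_x\ \sum_{i\in\mathcal R} f_i(x_i)\quad\text{s.t.}\quad h_i(x_i)\le 0\ \ (i\in\mathcal R),\qquad \sum_{i\in\mathcal R}A_ix_i=0, \tag{1}
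$$
with smooth, possibly non-convex $f_i,h_i$. Let $\mathcal C$ be the set of consensus constraints and $n=|\mathcal C|\geq2$. As in [1], each constraint is assigned to two subproblems, which can be arranged by copying variables. The constraints assigned to subproblem $i$ form the set $\mathcal C(i)$.

An ALADIN iteration solves local nonlinear programs, then a coordination problem, and then updates locally. By [1, Sects. II and IV], the coordination problem condenses to
$$
S\lambda=s,\qquad S=\sum_{i\in\mathcal R}S_i,\qquad s=\sum_{i\in\mathcal R}s_i. \tag{2}
$$
Here $S_i$ is the local Schur complement plus its share of the slack term $\mu^{-1}I$. We use only the following properties, established in [1].

**Assumption 1 (Condensed data).** Each $S_i$ is symmetric positive semidefinite, and $S\succ0$. The matrix $S_i$ and the vector $s_i$ vanish outside $\mathcal C(i)$ and are known only to subproblem $i$.

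Subproblem $i$ has to output the entries of $\lambda^\star=S^{-1}s$ indexed by $\mathcal C(i)$.

**Remark 1 (All such data occur).** Let $x_i\in\mathbb R^{\mathcal C(i)}$, and let $A_i$ be the coordinate inclusion. Take $f_i=\frac12(x_i-s_i)^\top S_i^+(x_i-s_i)$ with the constraint $x_i-s_i\in\operatorname{range}S_i$. The multiplier of this convex QP solves (2). Our lower bounds therefore apply to every method that computes the multipliers of (1).

### B. Communication model

**Definition 1 (Network and width).** The network $G$ is the multigraph with vertices $\mathcal R$ and edges $\mathcal C$. It is assumed connected, and $D$ is its diameter. The width $\tau$ is the treewidth of the graph on $\mathcal C$ in which constraints are adjacent when they share a subproblem.

The latter graph is the sparsity pattern of $S$. If $G$ has degree at most $\Delta$, then $\tau+1\le\Delta(\operatorname{tw}(G)+1)$. Hence $\tau=O(\sqrt n)$ for networks of bounded degree that are planar or exclude a fixed minor [27].

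In one *round*, each edge carries one message in each direction. This is the neighbor traffic of one CG or ADMM step in [1]. Local computation is not counted. We use two kinds of messages.

- **Float model.** A message is a real number. Agents run finite programs made of real-analytic operations, comparisons and random draws. The operations include arithmetic and roots of positive numbers. The output must be exact.
- **Bit model.** A message has $w$ bits, and local computation is unrestricted. The data satisfy
$$
\kappa^{-1}I\preceq S\preceq I,\qquad \|s_i\|\le1, \tag{3}
$$
for a known $\kappa$. The outputs $\hat\lambda_i$ must satisfy $\sum_i\|\hat\lambda_i-\lambda^\star[\mathcal C(i)]\|^2\le\varepsilon^2$, where $\varepsilon\le1/2$.

In both the upper and the lower bounds, all agents know $G$. It depends only on the pattern of the $A_i$, so it is the same in all outer iterations. It can be distributed once by flooding $O(n)$ identifiers.

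## III. Decentralized Solution via Nested Condensing

### A. A hierarchy of clusters

A *hierarchy* is a rooted tree of clusters $X\subseteq\mathcal R$. Its root is $\mathcal R$, its leaves are the singletons, and the children of a cluster partition it. Let $\partial X$ be the set of edges with exactly one endpoint in $X$.

A *port* of a non-leaf cluster $X$ is a pair $(Y,e)$, where $Y$ is a child of $X$ and $e\in\partial Y$. It is located at the endpoint of $e$ in $Y$. Let $f_X$ be the number of ports of $X$.

**Lemma 1 (Routing hierarchy [13], [14]).** There are a hierarchy of height $O(\log n)$ and a number $1\le\alpha\le\operatorname{polylog}n$ with the following property. For every non-leaf $X$ and all ports $a,a'$ of $X$ there is a random path $\pi(a,a')$ between their locations, and
$$
\sum_X\frac1{f_X}\sum_{a,a'\text{ ports of }X}\Pr[e\in\pi(a,a')]\le\alpha\qquad\text{for all }e\in\mathcal C. \tag{4}
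$$

The cited papers route each of these product flows inside its own cluster with polylogarithmic congestion. Summing over the levels gives (4). The construction in [14] takes polynomial time.

**Lemma 2 (Number of ports).** Every non-leaf cluster satisfies $f_X\le8\alpha(\tau+1)$.

*Proof.* Write $f=f_X$ and assume $f\ge8(\tau+1)$. Weight each constraint by the number of ports of $X$ that use it, which is at most two. By the separator property of treewidth, there is a set $B$ of at most $\tau+1$ constraints whose removal leaves components of weight at most $f/2$ in the sparsity graph.

At most $f/4$ ports use a constraint in $B$. Each remaining port therefore has at least $f/4$ partners in other components. Every path in $G$ between two such ports uses an edge of $B$. Summing (4) over $B$ gives $3f/16\le\alpha(\tau+1)$. ∎

### B. Condensing along the hierarchy

For a leaf $X=\{i\}$ put $U_X=S_i$ and $u_X=s_i$. For a non-leaf $X$, let $E=E(X)$ be the set of edges between different children, and abbreviate $\partial=\partial X$. Define
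$$
M_X=\sum_{Y\text{ child of }X}U_Y,\qquad m_X=\sum_{Y\text{ child of }X}u_Y. \tag{5}
$$
These are indexed by $E\cup\partial$, which has at most $f_X$ elements. Each row receives contributions from at most two children. With $M=M_X$ and $m=m_X$, set
$$
\begin{aligned}
U_X&=M[\partial,\partial]-M[\partial,E]\,M[E,E]^{-1}M[E,\partial],\\
u_X&=m[\partial]-M[\partial,E]\,M[E,E]^{-1}m[E].
\end{aligned}\tag{6}
$$

This is block Gaussian elimination. By induction, $U_X$ is the Schur complement of $\sum_{i\in X}S_i$ after eliminating all edges inside $X$. Subproblems outside $X$ do not contribute to the rows of those edges. Hence $M[E,E]$ is a Schur complement of a principal submatrix of $S$, and so it is positive definite.

The solution is recovered from the root downwards by
$$
\lambda^\star[E]=M[E,E]^{-1}\big(m[E]-M[E,\partial]\,\lambda^\star[\partial]\big). \tag{7}
$$

### C. Placing the computations

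Inequality (4) bounds congestion, but an individual path may be very long. Put
$$
b=n^{1/3},\qquad L=4\alpha n^{2/3}.
$$
For a port $a$ of $X$ let $\rho(a)=f_X^{-1}\sum_{a'}\mathbb E|\pi(a,a')|$ be its mean path length. Call $a$ *near* if $\rho(a)\le L$, and *remote* otherwise. Summing (4) over all edges gives $\sum_a\rho(a)\le\alpha n$. Thus
$$
\text{the whole hierarchy has at most } b/4 \text{ remote ports.} \tag{8}
$$

The computations (6) and (7) for a cluster $X$ are carried out by its *workers*.

- If $f_X\ge b$, the workers are the near ports of $X$. By (8) there are at least $3f_X/4$ of them. Each stores $O(1)$ rows of each matrix.
- If $f_X<b$, a single port does all the work. It is chosen near if $X$ has a near port.
- The worker of a leaf is the subproblem itself.

Data pass from a cluster $Y$ to its parent through the ports $(Y,e)$. If $Y$ is not a leaf, then $(Y,e)$ has a *twin*, namely the port $(Y',e)$ of $Y$ at the same location. Call $(Y,e)$ a *gate* of $Y$ if it is near and its twin, if any, is near. Call $Y$ *isolated* if it has fewer than $|\partial Y|/2$ gates.

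A remote port prevents at most two ports from being gates. Therefore (8) gives
$$
\sum_{Y\text{ isolated}}|\partial Y|\le b,\qquad
\sum_{Y\text{ isolated}}|\partial Y|\,(|\partial Y|+1)\le2n^{2/3}. \tag{9}
$$
So all isolated clusters together have at most $2n^{2/3}$ floats to pass on.

A *hop* moves one float between two near ports of the same cluster. A *phase* is a set of transfers fixed in advance. Each transfer either consists of at most two consecutive hops or is *exceptional*, in which case its endpoints are arbitrary. A phase has *load* $\ell$ if every port is an endpoint of at most $\ell$ hops and at most $\ell$ transfers are exceptional.

**Lemma 3 (Cost of a phase).** A phase of load $\ell$ can be executed in $O(\alpha\ell+L+D)$ rounds.

*Proof.* For a hop from $a$ to $a'$, choose a uniformly random port $a''$ of the same cluster, as in [19]. Follow $\pi(a,a'')$ and then $\pi(a',a'')$ backwards. By (4), the expected number of transfers using any edge is at most $\alpha\ell$.

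Each transfer has expected length at most $4L$. Condition it on having length at most $8L$. By Markov's inequality this at most doubles all probabilities. Sample the transfers independently. The Chernoff bound shows that some outcome has congestion $O(\alpha\ell+\log n)$ on all edges. Fix this outcome and remove cycles from the routes.

Send the exceptional transfers along shortest paths. These have length at most $D$ and add at most $\ell$ to the congestion. By the theorem of Leighton, Maggs and Rao [20], simple paths with congestion $c$ and length at most $d$ can be scheduled in $O(c+d)$ rounds. ∎

### D. Dense linear algebra in few phases

Fix $\omega\in(2,3]$ such that tensor powers of a fixed rational bilinear algorithm multiply $r\times r$ matrices with $O(r^\omega)$ products. Put $\gamma=2-2/\omega$. Ordinary multiplication gives $\gamma=4/3$. The value $\omega=2.372$ is admissible [26] and gives $\gamma<1.157$.

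**Lemma 4 (Products and inverses).** Let $k$ workers, $3f/4\le k\le f$, store matrices of order at most $f$ by rows. A product takes $O(1)$ phases of load $O(f^\gamma)$. The inverse of a positive definite matrix takes $O(\log f)$ such phases and is found with probability one.

*Proof.* For products we follow [15]. Choose $r=\Theta(k^{1/\omega})$ with $r^2\le k$ such that the bilinear algorithm for order $r$ has at most $k$ products. Split both factors into $r\times r$ blocks of order $t=\lceil f/r\rceil$. Then $k\le t^2=O(f^\gamma)$.

Distribute the $t^2$ positions within a block evenly over the workers. Each worker collects the entries at its positions from all blocks, which has load $O(f)$. It forms the required linear combinations and sends the $j$th pair to worker $j$, which has load $O(t^2)$. Worker $j$ multiplies its two blocks. The same two phases in reverse assemble the result.

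For inverses we use the Krylov and Hankel technique of [16], [17]. Let $M\succ0$ have order $d$. Draw a diagonal matrix $\Lambda$ and a vector $v$ with independent Gaussian entries, and put
$$
B=\Lambda M,\qquad K=(v,Bv,\dots,B^{d-1}v),\qquad H=K^\top MK.
$$

There is a positive diagonal $\Lambda$ for which $\Lambda M$ has distinct eigenvalues. To see this, use induction on $d$. If the last entry of $\Lambda$ is zero, the eigenvalues are zero and the distinct positive eigenvalues of the smaller problem. They stay distinct when that entry is increased slightly. For such a $\Lambda$ some $v$ makes $K$ invertible. Hence $\det K$ is a nonzero polynomial in $(\Lambda,v)$, and almost surely
$$
M^{-1}=KH^{-1}K^\top.
$$

Repeated squaring of $B$ doubles the number of known columns of $K$ at each step. So $K$ and $H$ take $O(\log f)$ products. Since $H_{ij}=v^\top MB^{i+j-2}v$, the matrix $H$ is determined by $2d-1$ numbers. Spread these evenly over the workers and then send each to all workers, with load $O(f)$. Every worker inverts $H$ locally and keeps its rows. Two more products give $M^{-1}$. Each transposition is one phase of load $O(f)$. ∎

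### E. Communication analysis

> **Algorithm 1: Nested condensing**
>
> **Preparation** (depends only on $G$): Fix the hierarchy, workers, gates and routing schedules.
>
> 1. *Upward pass.* Level by level, for all clusters $X$ of the level in parallel:
>    - Each child $Y$ sends $(U_Y,u_Y)$ to the workers of $X$. An isolated child uses exceptional transfers. Any other child spreads the entries evenly over its gates.
>    - The workers of $X$ evaluate (5) and (6).
> 2. *Downward pass.* Level by level, the workers of $X$ evaluate (7). They send $\lambda^\star[\partial Y]$ to each child $Y$ along the routes of $u_Y$ in reverse.

**Theorem 5 (Rounds of nested condensing).** Let Assumption 1 hold, and put $T=D+n^{2/3}+\tau^\gamma$.

(a) In the float model, Algorithm 1 returns $\lambda^\star$ in $\tilde O(T)$ rounds with probability one.

(b) In the bit model with $w=1$, a deterministic variant attains accuracy $\varepsilon$ in $T\cdot\operatorname{polylog}(n\kappa/\varepsilon)$ rounds.

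*Proof.* (a) Correctness follows from (5)–(7). Let $f=\max_Xf_X$, so that $f=\tilde O(\tau+1)$ by Lemma 2.

Consider the transfers at one level. If $Y$ is not isolated, its parent has a near port, and so does $Y$ unless it is a leaf. The workers involved are therefore near. An entry makes one hop from a worker of $Y$ to the twin of a gate, and one hop from that gate to a worker of the parent. For a leaf the first hop is omitted.

A gate or twin handles $O(|\partial Y|)=O(f)$ entries. A worker of a cluster with $f_X\ge b$ handles $O(f)$ entries. The single worker of a cluster with $f_X<b$ handles $O(b^2)$ entries. By (9), at most $2n^{2/3}$ transfers are exceptional. So the transfers form one phase of load $O(f+n^{2/3})$.

Clusters with one worker evaluate (6) and (7) locally. The others use Lemma 4 simultaneously, since different clusters have different ports. In total there are $O(\log^2n)$ phases of load $O(n^{2/3}+f^\gamma)$. Lemma 3 gives the claim.

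(b) By (3) and Section III-B, we have $0\preceq M_X\preceq I$. Every block $N=M_X[E,E]$ satisfies $\kappa^{-1}I\preceq N\preceq I$. Compute with $q\ge\log_2\kappa$ binary places, and replace $N^{-1}$ by
$$
\prod_{j<J}\big(I+(I-N)^{2^j}\big)=\big(I-(I-N)^{2^J}\big)N^{-1},\qquad J=\lceil\log_2(2\kappa q)\rceil .
$$
The truncation error is at most $\kappa e^{-2q}\le2^{-q}$.

All exact quantities in (5)–(7), the partial products above, and the coefficients of the bilinear algorithm are bounded by $(n\kappa)^{O(1)}$. The computation has $O(J\log n)$ stages, each consisting of matrix sums or products. As long as errors are at most one, a stage turns an error $\eta$ into at most $(n\kappa)^{O(1)}(\eta+2^{-q})$. The final error is therefore at most $2^{-q}(n\kappa)^{O(J\log n)}$, which is below $\varepsilon$ for some $q=O(\log^3(n\kappa/\varepsilon))$. There are $O(J\log n)$ phases, and each float is sent as $O(q)$ bits. ∎

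If $\tau=O(\sqrt n)$, then $T=O(D+n^{2/3})$ already with ordinary matrix multiplication. Fast multiplication extends this to $\tau\le n^{0.576}$, and gives $T=D+o(n)$ for $\tau\le n^{0.864}$.

For the outer loop we use the local convergence result of [1, Thm. 1] and [2]. Its hypotheses are:

- LICQ and strict complementarity at a local minimizer of (1);
- Lipschitz second derivatives, with local Lagrangian Hessians that are positive definite on the nullspaces of the local active constraints;
- exact Hessians, a sufficiently large proximal weight, and $1/\mu$ at most of the order of the current error.

Under these hypotheses, full-step ALADIN with exact coordination converges locally quadratically.

**Corollary 6 (Non-convex optimization).** Under these hypotheses, bi-level ALADIN with Algorithm 1 converges locally quadratically with probability one. In the float model it reaches accuracy $\varepsilon$ in
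$$
\tilde O\big((D+n^{2/3}+\tau^\gamma)\log\log(1/\varepsilon)\big)
$$
rounds of neighbor communication.

*Proof.* By Theorem 5(a), the iterates almost surely equal those of ALADIN with exact coordination. The norm of the consensus residual can serve as $1/\mu$, and it takes $O(D)$ rounds to compute. All other steps are local. ∎

**Table I.** Rounds per coordination step on planar networks of bounded degree.

| method | rounds | solution |
|---|---|---|
| decentralized CG [1], [3] | $O(nD)$ | exact |
| flooding all data | $O(n)$ | exact |
| Chebyshev iteration | $O(\sqrt\kappa\log(n\kappa/\varepsilon))$ | approximate |
| nested condensing (Theorem 5) | $\tilde O(D+n^{2/3})$ | exact |
| worst-case lower bound (Theorem 9) | $\Omega(D+n^{2/3}/\log n)$ | exact |

## IV. Lower Bounds on Communication

### A. A planar family of networks

Let $p\ge2$ be a power of two, and let $W=ph\ge4b$, where $b$ and $h$ are now free integer parameters. The network $G(b,p,h)$ has three parts:

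- a grid with $b$ rows and $W$ columns, grouped into $p$ blocks of $h$ consecutive columns;
- a complete binary tree with $p$ leaves, drawn above the grid;
- for each $j$, a *spoke* of $h$ edges from the top left vertex of block $j$ to leaf $j$.

This network is planar and has degree at most four. It has $n=\Theta(bph)$ and $D=O(b+h+\log p)$. The $b$ edges between columns $W/2$ and $W/2+1$ are called the *interface*.

**Lemma 7 (Encoding two matrices).** Let $0\prec P,Q\preceq I$ have order $b$, and let $r\in\mathbb R^b$. There are data on $G(b,p,h)$ satisfying Assumption 1 for which $\lambda^\star$ equals $(P+Q)^{-1}r$ on the interface.

Only the first $b$ columns depend on $P$, and only the last $b$ columns depend on $Q$. The dependence is analytic. Moreover, $\|S\|\le n^{O(1)}$ and $\|S^{-1}\|\le n^{O(1)}\|(P+Q)^{-1}\|$.

*Proof.* We specify the quadratic forms $\lambda^\top S_i\lambda$. Each tree or spoke edge $e$ contributes $\lambda_e^2$ at one endpoint.

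In the left half of the grid, let $z_c\in\mathbb R^b$ be the variables on the edges from column $c$ to column $c+1$. Let $y_{1,c},\dots,y_{b-1,c}$ be the vertical variables of column $c$, and put $y_{0,c}=y_{b,c}=0$. Vertex $(i,c)$ receives the form
$$
W(z_{i,c}-z_{i,c-1})^2+b\,(y_{i,c}-y_{i-1,c}-g_{i,c}z_{i,c})^2. \tag{10}
$$
The first term is omitted for $c=1$, and the vectors $g_c$ are chosen below.

Minimizing the second terms of column $c$ over $y$ leaves $(g_c^\top z_c)^2$. Hence the Schur complement $P_c$ of the first $c$ columns onto $z_c$ satisfies
$$
P_0=0,\qquad P_c=\varphi(P_{c-1})+g_cg_c^\top,\qquad\varphi(t)=\frac{Wt}{W+t}.
$$

Run this recursion backwards from $P_{W/2}=P$. For $c>b$ take $g_c=0$. For $c\le b$ take the Cholesky step $g_c=P_ce_c/(e_c^\top P_ce_c)^{1/2}$. Subtracting $g_cg_c^\top$ does not increase the norm, and $1/\varphi^{-1}(t)=1/t-1/W$. So $\|P_c\|\le2$ and $\|g_c\|^2\le2$ throughout, and $\varphi^{-1}$ is always defined. For $c\le b$, induction shows that $P_c$ is positive definite on its leading $c\times c$ block and zero elsewhere. Thus all pivots are positive and $P_0=0$, as required.

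Encode $Q$ in the right half by reflection. Put $s=r$ on the interface and $s=0$ elsewhere. The Schur complement of $S$ onto the interface is then $P+Q$.

The bound on $\|S\|$ follows from (10). For the inverse, let $\mathcal E=\lambda^\top S\lambda$. The interface variables have squared norm at most $\mathcal E\|(P+Q)^{-1}\|$. By (10), each horizontal variable differs from an interface variable by at most $\sqrt{W\mathcal E}$. Each vertical variable is at most $b(\sqrt{\mathcal E}+2\max|z_{i,c}|)$ in modulus, and each tree or spoke variable is at most $\sqrt{\mathcal E}$. This proves $S\succ0$ and the bound on $\|S^{-1}\|$. ∎

Give $P$ to a party called Alice and $Q$ to a party called Bob. Both know $r$ and all random draws.

**Lemma 8 (Two-party simulation).** Consider a $T$-round algorithm on the data of Lemma 7. In either of the following cases, Alice can obtain its outputs on the interface.

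(i) If $h=1$ and $T\le p/4$, the parties need at most $2T\log_2p$ messages.

(ii) If $b\le h$, $T\le Rh$ and $p\ge2R+2$, they need $R$ simultaneous exchanges with at most $2pRh$ messages in total.

*Proof.* (i) Assign each tree vertex to the column of its leftmost leaf. Any boundary between consecutive columns is then crossed by at most one tree edge per level.

We maintain that after $t$ rounds Alice knows all states in columns $\le p-b-t$, and Bob knows all states in columns $\ge b+1+t$. This holds for $t=0$. For $t\le p/4$ the two ranges cover the network. To update her next, smaller range, Alice lacks only messages on tree edges that cross its boundary. There are at most $\log_2p$ of these, and Bob knows their senders. The same holds with the roles exchanged. At the end Alice still knows column $p/2$.

(ii) Split time into epochs of $h$ rounds. We maintain that after $t$ epochs Alice knows the states in blocks $1,\dots,p-1-t$, Bob knows those in blocks $t+2,\dots,p$, and both know all states outside the grid.

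Blocks $1,\dots,p-2-t$ are at distance more than $h$ from every vertex unknown to Alice. She can therefore simulate them for the whole next epoch. Bob does the same for blocks $t+3,\dots,p$. For $t<R$ these ranges cover all blocks. The parties then exchange the messages that entered the spokes from the grid during the epoch. This lets both update all states outside the grid. After $R$ epochs Alice still knows block $p/2$. ∎

### B. Exact coordination

**Theorem 9 (Optimality in the float model).** There are arbitrarily large planar networks of degree at most four and diameter $O(n^{1/3})$ with the following property. Every algorithm that, for all data satisfying Assumption 1, returns $\lambda^\star$ within $T$ rounds with positive probability has
$$
T=\Omega(n^{2/3}/\log n).
$$
Moreover, $T\ge D-2$ on every network.

*Proof.* Take $G(b,p,1)$ with $b\geq 4$ and $b^2\le p<2b^2$. Then $n=\Theta(b^3)$ and $D=O(b)$. We may assume $T\le p/4$.

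Apply the algorithm to the data of Lemma 7. By Fubini's theorem, the random draws can be fixed so that it succeeds on a set of triples $(P,Q,r)$ of positive measure. There are countably many computation paths, so one of them is followed and succeeds on a set of positive measure.

Drop the comparisons on this path. The remaining program is analytic on an open set, and its interface output equals $(P+Q)^{-1}r$ on a subset of positive measure. The two functions therefore agree on a nonempty open set.

Lemma 8(i) turns this program into an analytic two-party protocol with at most $2T\log_2p$ messages. Lemma 11 in Appendix A gives $2T\log_2p\ge b(b-3)/2$.

For the last claim, place an irreducible positive definite tridiagonal matrix on a shortest path of length $D$, and the identity on all other edges. The first entry of the solution then depends on the last entry of the right-hand side. ∎

**Remark 2 (Dependence on the width).** For two subproblems that share $b$ constraints we have $\tau=b-1$, and Lemma 11 gives $T\ge(b-3)/4$. So the term $\tau^\gamma$ in Theorem 5 cannot be replaced by anything below order $\tau$. Note that $\gamma\to1$ as $\omega\to2$.

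### C. Inexact coordination

ALADIN tolerates inexact coordination [1], so one might hope that the exponent $2/3$ is only a consequence of exactness. The next result rules this out.

**Theorem 10 (Optimality of the exponent in the bit model).** Let $1/2\le c<2/3$ and $\delta=(2-3c)/11$. There are arbitrarily large planar networks of degree at most four and diameter $O(n^c)$ with the following property. For some $\kappa=n^{O(1)}$, every randomized algorithm with $w\le n^\delta$ that attains accuracy $\varepsilon=1/20$ with probability $3/4$ on all data satisfying (3) needs $\Omega(n^{c+\delta})$ rounds.

*Proof.* For large $\nu$ choose an odd $R=\Theta(\nu^\delta)$, a power of two $p=\Theta(R)$ with $p\ge2R+2$, and
$$
h=\lceil\nu^c\rceil,\qquad m=\lceil\nu^{1-c-2\delta}\rceil,\qquad b=(R+2)m.
$$
Then $b\le h$ and $m\ge20(R+1)$. The network $G(b,p,h)$ has $n=\Theta(\nu)$ and $D=O(n^c)$.

Let $M_1,\dots,M_{R+1}$ be $m\times m$ matrices with independent $N(0,1/m)$ entries. Alice holds those with odd index and Bob those with even index. Define
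$$
x_0=e_1,\qquad x_t-M_tx_{t-1}=0\quad(t=1,\dots,R+1). \tag{11}
$$
Write (11) as $F\xi=e$, where $\xi=(x_0,\dots,x_{R+1})$ and $e=(e_1,0,\dots,0)$. Note that $F^\top e=e$. Let $F_A$ consist of block row $0$ and the odd block rows, and let $F_B$ consist of the rest.

Each nonzero block of $F^{-1}$ is a product of distinct matrices $M_t$, possibly empty, and has expected squared Frobenius norm $m$. So $\mathbb E\|F^{-1}\|_F^2\le b^2$, and also $\mathbb E\|F\|_F^2\le2b$. With probability $1-O(b^{-2})$, both $\|F\|$ and $\|F^{-1}\|$ are at most $b^2$. Put
$$
P=\frac{F_A^\top F_A+b^{-8}I}{2b^4},\qquad Q=\frac{F_B^\top F_B+b^{-8}I}{2b^4},\qquad r=\frac e{2b^4}.
$$
A party whose matrix has norm above one uses the identity instead.

On the event above, $0\prec P,Q\preceq I$ and $\|(P+Q)^{-1}\|\le2b^8$. Also
$$
\|(P+Q)^{-1}r-\xi\|\le2b^{-8}\|F^{-1}\|^3\le2b^{-2}.
$$
After scaling $S$ and $s$ by a common factor, the data of Lemma 7 satisfy (3) with $\kappa=n^{O(1)}$.

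Suppose the algorithm takes at most $Rh$ rounds. By Lemma 8(ii), Alice finds $x_{R+1}$ up to error $1/10$ with probability at least $2/3$. She uses $R$ exchanges and at most $2pRhw=O(\nu^{c+3\delta})$ bits. Lemma 12 in Appendix B requires $\Omega(m^2/R^3)=\Omega(\nu^{c+4\delta})$ bits. For large $\nu$ this is a contradiction, so more than $Rh=\Theta(n^{c+\delta})$ rounds are needed. ∎

## V. Summary & Outlook

On planar networks of bounded degree, the exact coordination step of bi-level ALADIN has worst-case complexity $D+n^{2/3}$ up to logarithmic factors. The upper bound holds on all networks of width at most $n^{0.576}$ and preserves local quadratic convergence of the outer loop. For approximate solutions in the bit model, the dependence on conditioning is polylogarithmic, and the exponent $2/3$ again cannot be lowered.

The results are asymptotic, assume a known topology, and come without numerical experiments. For large width, a gap remains between $\tau$ and $\tau^{2-2/\omega}$. In the bit model we have determined the best exponent in a bound of the form $D+n^c$, but not the complexity at each fixed diameter. It is also open whether the hierarchy and its schedules can be built within the same number of rounds.

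## Appendix A

An *analytic protocol* is a fixed sequence of real messages. Each message is an analytic function of its sender's input and the earlier messages. Luo and Tsitsiklis [11] proved a quadratic lower bound for computing an entry of $(P+Q)^{-1}$ under a restriction on the protocols. We need a bound for all analytic protocols, which follows from comparing two volume forms.

**Lemma 11 (Exact two-party solution).** Alice holds $P\succ0$ and Bob holds $Q\succ0$, both symmetric of order $b$, and both know $r$. Suppose an analytic protocol with $K$ messages lets Alice compute $x=(P+Q)^{-1}r$ analytically on a nonempty open set of triples $(P,Q,r)$. Then $K\ge b(b-3)/2$.

*Proof.* *Step 1: product coordinates.* For any analytic protocol, every nonempty open set of inputs contains an open subset with coordinates $(m,u,v)$ such that:

1. $m$ consists of some of the messages, and every message is a function of $m$;
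2. $u$ consists of coordinates of Alice's input, and $v$ of coordinates of Bob's input;
3. Alice's input is a function of $(m,u)$, and Bob's input is a function of $(m,v)$;
4. Lebesgue measure on the inputs has a density of the form $\phi(m,u)\psi(m,v)$.

We prove this by induction over the messages, shrinking to a coordinate box at each step. Initially $m$ is empty. A new message of Alice is a function $g(m,u)$. If $\partial_ug\equiv0$, it is a function of $m$ and nothing changes. Otherwise, pass to a neighborhood on which some $\partial g/\partial u_j\ne0$. Remove $u_j$ from $u$ and append $g$ to $m$. The implicit function theorem preserves properties 1–3. The density is divided by $|\partial g/\partial u_j|$, which preserves property 4. Messages of Bob are treated in the same way.

*Step 2: two protocols with the same messages.* In the first protocol Alice holds $(P,r)$ and sends $r$. The parties run the given protocol. Then Alice sends $x$ and Bob sends $Qx$.

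In the second protocol Alice holds $(P,x)$ and sends $x$. Bob sends $Qx$, and Alice sends $r=Px+Qx$. Then the parties run the given protocol.

Identify the two input spaces by $r=Zx$, where $Z=P+Q$. Both protocols send the same $K+3b$ numbers, and
$$
dP\,dQ\,dr=\det Z\;dP\,dQ\,dx. \tag{12}
$$

Take coordinates $(m,u,v)$ and $(m',u',v')$ for the two protocols on a common open set. Then $m'$ is a function of $m$, $u'$ is a function of $(m,u)$, and $v'$ is a function of $(m,v)$. The same holds in the other direction. So the Jacobian of the coordinate change is block triangular with square diagonal blocks, which depend on $m$, $(m,u)$ and $(m,v)$ respectively. Together with (12) and property 4, this gives
$$
\log\det\big(P(m,u)+Q(m,v)\big)=\tilde\phi(m,u)+\tilde\psi(m,v).
$$

*Step 3: counting dimensions.* Differentiating in $u_i$ and $v_j$ yields
$$
\operatorname{tr}\big(Z^{-1}\,\partial_{u_i}P\;Z^{-1}\,\partial_{v_j}Q\big)=0\qquad\text{for all }i,j.
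$$
This expression is an inner product on the symmetric matrices, a space of dimension $\beta=b(b+1)/2$. The matrices $\partial_{u_i}P$ are linearly independent, because $r$ is a function of $m$. The matrices $\partial_{v_j}Q$ are linearly independent as well. Hence $\dim u+\dim v\le\beta$.

The input space has dimension $2\beta+b$, and $\dim m\le K+3b$. Therefore $K\ge\beta-2b$. ∎

## Appendix B

The next proof follows the round-by-round scheme for pointer chasing [24]. It uses Talagrand's inequality [25]: a law $\mu$ can be coupled with the Gaussian law $N(0,\sigma^2I)$ at mean squared distance at most $2\sigma^2\operatorname{KL}(\mu\,\|\,N(0,\sigma^2I))$.

**Lemma 12 (Few exchanges need many bits).** Let $R$ be odd and $m\ge20(R+1)$, and let $M_t,x_t$ be as in (11). Suppose that after $R$ simultaneous exchanges with $C$ bits in total, Alice finds $x_{R+1}$ up to error $1/10$ with probability at least $2/3$. Then $C=\Omega(m^2/R^3)$.

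*Proof.* By averaging we may take the protocol to be deterministic. Put
$$
k=\Big\lfloor\frac m{10(R+1)}\Big\rfloor-1\ge1,\qquad\theta=1-\frac{k+1}m.
$$
Let $g\sim N(0,I/m)$, let $y$ be a fixed vector, and let $V$ be a subspace of dimension at most $k$. Symmetry and convexity give
$$
\mathbb E\operatorname{dist}(y+g,V)\ge\mathbb E\operatorname{dist}(g,V)\ge\sqrt{(m-k-1)/m}\ge\theta. \tag{13}
$$

Let $\mathcal F_t$ consist of the first $t$ exchanges and $M_1,\dots,M_t$. Define $d_t=\inf_V\mathbb E\operatorname{dist}(x_t,V)$. The infimum is over subspaces of dimension at most $k$ that are determined by $\mathcal F_{t-1}$ and the input of the party not holding $M_t$. By (13), $d_1\ge\theta$. We claim that
$$
d_{t+1}\ge\theta d_t-\sqrt{2C/(mk)}\qquad(t=1,\dots,R). \tag{14}
$$

By symmetry, assume that Alice holds $M_t$ and Bob holds $M=M_{t+1}$. Let $\mathcal G$ consist of $\mathcal F_{t-1}$ and Bob's $t$th message. Fixing $\mathcal G$ imposes separate conditions on the two inputs, so they are independent given $\mathcal G$. The vector $x_t$ and every subspace $V'$ admissible for $d_{t+1}$ are determined by $\mathcal G$ and Alice's input.

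Let $\Sigma=\mathbb E[x_tx_t^\top\mid\mathcal G]$. Let $\Pi$ project onto the orthogonal complement of its $k$ leading eigenvectors. Their span is admissible for $d_t$. Hence
$$
\mathbb E\|\Pi x_t\|\ge d_t,\qquad\|\Pi\Sigma\Pi\|\le\frac{\operatorname{tr}\Sigma}k,\qquad\mathbb E\operatorname{tr}\Sigma=1.
$$

Let $\mathcal K$ be the relative entropy of the law of $M$ given $\mathcal G$ with respect to its Gaussian prior. Since $M$ is independent of $M_1,\dots,M_{t-1}$, we have $\mathbb E\mathcal K=I(M;\mathcal G)\le C$.

Now fix $\mathcal G$. Under the prior, $M\Pi$ and $M(I-\Pi)$ are independent. Apply Talagrand's inequality to $M\Pi$ conditionally on $M(I-\Pi)$, and use the chain rule for relative entropy. This gives a matrix $\Gamma$ that has the prior law of $M\Pi$, is independent of $M(I-\Pi)$, and satisfies
$$
\mathbb E\big[\|M\Pi-\Gamma\|_F^2\mid\mathcal G\big]\le2\mathcal K/m.
$$
Given $\mathcal G$, we choose this coupling independently of Alice's input. Decompose
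$$
x_{t+1}=M(I-\Pi)x_t+\Gamma x_t+(M\Pi-\Gamma)\Pi x_t.
$$

The last term has conditional second moment at most $2\mathcal K\operatorname{tr}\Sigma/(mk)$. By the Cauchy–Schwarz inequality, its expected norm is at most $\sqrt{2C/(mk)}$.

Given $\mathcal G$, Alice's input and $M(I-\Pi)$, the first term and $V'$ are fixed, while $\Gamma x_t\sim N(0,\|\Pi x_t\|^2I/m)$. By (13), the sum of the first two terms has expected distance at least $\theta\,\mathbb E\|\Pi x_t\|$ from $V'$. This proves (14).

Since $\theta^{R+1}\ge0.9$, we obtain $d_{R+1}\ge0.9-R\sqrt{2C/(mk)}$. Bob holds $M_{R+1}$, so the line spanned by Alice's output is admissible for $d_{R+1}$. Using $\mathbb E\|x_{R+1}\|^2=1$ to bound the contribution of failures, we get $d_{R+1}\le0.1+1/\sqrt3<0.7$. Hence $C\ge mk/(50R^2)=\Omega(m^2/R^3)$. ∎
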